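\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Flat}{\operatorname{Flat}}

\begin{document}

\begin{frontmatter}

\title{Identifiability of the species tree from biallelic frequency spectra under genic selection with an unknown distribution of fitness effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A species tree can be estimated from genomic data only if different trees give different distributions of the data. This is known for the multispecies coalescent, which assumes that every site is neutral. Many sites used in practice are under selection. Selection is more efficient in large populations than in small ones, and this removes the symmetries on which the neutral proofs depend. We study biallelic sites that evolve by the Wright--Fisher diffusion with recurrent mutation and genic selection. Each branch has its own constant population size. Each site has its own mutation rate and selection coefficient, fixed through time and drawn from an unknown compactly supported distribution. {\em We prove that, for all parameter values, the distributions of allele counts in samples of all sizes determine the unrooted species tree on five or more taxa. On six or more taxa with a molecular clock, they determine the rooted tree, all speciation times, all population sizes, and the whole distribution of rates and selection coefficients, even if no site is neutral.} On a compact set of parameters a finite sample size determines the topology, but no sample size does so for all parameters. With one genome per species, a common mutation rate, almost any present-day population sizes, and any distribution of selection coefficients with infinite compact support, every topology can fit the data exactly once the terminal branches are long enough.
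\end{abstract}

\end{frontmatter}

\section{Introduction}

A \emph{species tree} records the order and the times at which ancestral populations divided. Different parts of the genome have different genealogies within this tree, because variation that is present in an ancestral population can persist through several speciation events. The multispecies coalescent describes this effect, known as incomplete lineage sorting. Together with a model of mutation it assigns a probability to every pattern of alleles that can be seen at a site. Methods such as SNAPP \cite{bryant} and SVDQuartets \cite{ck14} estimate the species tree from the frequencies of these patterns.

Such methods require that the pattern probabilities determine the tree. Chifman and Kubatko \cite{ck15} proved this for the unrooted topology and generic parameters, allowing time-reversible mutation, rate variation across sites, and invariable sites. Long and Kubatko \cite{lk19} treated unequal population sizes and trees without a clock. Allman, Long and Rhodes identified the rooted topology of a clocklike tree under arbitrary mixtures of reversible processes \cite{alr19}, and studied the symmetries behind these results in their own right \cite{alr23}. Speciation times are considered in \cite{klc24}, and a model of pure drift with several samples per population in \cite{roy13}.

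The coalescent assumes neutrality, yet phylogenomic data often come from coding or conserved regions. Selection changes the picture in a specific way. Its effect depends on the product of the selection coefficient and the population size, so two species with large populations tend to carry the fitter allele whether or not they are closely related. Purifying selection with unequal population sizes is known to make gene tree frequencies asymmetric \cite{hlz20}, and the effect of selection on estimated species trees has been studied by simulation \cite{adams18,bbsk22,wk23}. The closest identifiability result is that of Borges and Kosiol \cite{bk20}. They treat polymorphism-aware models, in which a population is represented by a Markov chain with finitely many states and allelic selection is a parameter of the chain. In population genetics, demography and selection are commonly separated by first fitting the demography to sites that are assumed to be neutral \cite{will05}, a step for which identifiability theory exists \cite{bs14}. We know of no earlier result that decides whether a species tree is identifiable when both the population sizes and the distribution of selection coefficients across sites are unknown.

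Here we settle this question for biallelic sites under genic selection, when population sizes are constant along branches and the site parameters have a compactly supported distribution. The answer has two parts.

First, the tree is identifiable from large population samples, with no exceptional parameter values (Theorem \ref{thm:main}). Five taxa suffice for the unrooted topology. With six taxa and a clock every parameter of the model is identifiable, including the joint distribution of mutation rates and selection coefficients, for which no parametric form is assumed. In particular, no neutral reference sites are needed. The conclusions about the tree and the variable sites also hold when only polymorphic sites are recorded.

Second, population samples are necessary (Theorem \ref{thm:neg}). With one genome per species, generic population sizes, and sufficiently varied selection coefficients, a radiation that is old enough is \emph{exactly} compatible with every topology. Under neutrality, in contrast, the signal becomes weak with time but never vanishes. For each larger sample size there are still trees with short internal branches that cannot be told apart.

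The positive result rests on two observations. High-degree polynomials in the allele frequencies of two species single out one class of sites from the unknown mixture. Within that class, the logarithm of the determinant of a flattening has an expansion in the sample size whose leading term measures genetic drift and whose second term measures mutation. Selection affects neither term. The use of a log-determinant goes back to \cite{steel94} and, for the coalescent, to \cite{alr19}. Our estimate of it uses the formula of Karlin and McGregor \cite{km59}. The banded form of the generator with selection in a Jacobi basis has been used for computation by Song and Steinr\"ucken \cite{ss12}. The negative result uses a convexity argument of the kind known for mixtures on gene trees \cite{ssh94,mms08}.

Sections \ref{sec:back} and \ref{sec:model} describe the model, and Section \ref{sec:tools} states the tools. The main results are proved in Section \ref{sec:main}, with the explicit computations deferred to Section \ref{sec:jacobi}. We then discuss inference and some open questions.

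\section{Background}\label{sec:back}

Let $S$ be a rooted binary tree on $n$ taxa, with root $o$. We write $a,b,c,d,e$ for taxa and $u^-$ for the parent of a node $u$. The branch above $u\neq o$ has length $\tau_u>0$ and population size parameter $\theta_u>0$. Its length in coalescent units is $\ell_u=2\tau_u/\theta_u$. The population above the root has size $\theta_o>0$. For taxa $a$ and $b$, let $\tau(a,b)$ and $\ell(a,b)$ be the sums of the $\tau_u$ and of the $\ell_u$ along the path from $a$ to $b$. The tree satisfies the \emph{molecular clock} if all leaves have the same $\tau$-distance from the root.

\subsection{The Wright--Fisher Diffusion}

A site has two alleles, $0$ and $1$. In a population of size $\theta$, the frequency $x$ of allele $1$ follows the diffusion on $[0,1]$ with generator
\[
\frac1\theta\,x(1-x)\frac{d^2}{dx^2}+\bigl[\rho(\pi-x)+s\,x(1-x)\bigr]\frac{d}{dx}.
\]
Here $\rho>0$ is the mutation rate, $\pi\in(0,1)$ is the equilibrium frequency under mutation alone, and $s\in\R$ is the selection coefficient. For a branch of length $\tau$ put
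\begin{equation}\label{eq:scaled}
t=\tau/\theta,\qquad \alpha=\theta\rho\pi,\qquad \beta=\theta\rho(1-\pi),\qquad \vartheta=\alpha+\beta,\qquad \sigma=\theta s .
\end{equation}
The transition operator of the branch is $K_t^\sigma=e^{tL_\sigma}$, where
\[
L_\sigma=L_0+\sigma B,\qquad L_0=x(1-x)\frac{d^2}{dx^2}+(\alpha-\vartheta x)\frac{d}{dx},\qquad B=x(1-x)\frac{d}{dx}.
\]
We use the following standard facts \cite{ek86,eg93,tavare84}. Let $m$ be the $\mathrm{Beta}(\alpha,\beta)$ distribution. The diffusion is a Feller process with continuous paths, and it is reversible with respect to $e^{\sigma x}m(dx)$. When $\sigma=0$, its transition law at time $t>0$ from any starting point is at least $d_0(t)\,m$, where $d_0(t)>0$. Also $L_0x^j$ equals $-\lambda_jx^j$ plus terms of lower degree, where
\[
\lambda_j=j(j-1+\vartheta).
\]
If $Y$ is the neutral diffusion started at $x$, Girsanov's theorem gives
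\begin{equation}\label{eq:girsanov}
K_t^\sigma f(x)=\E_x\Bigl[f(Y_t)\exp\Bigl(\tfrac{\sigma}{2}(Y_t-x)-\int_0^tV(Y_{t'})\,dt'\Bigr)\Bigr],
\quad V(y)=\tfrac{\sigma^2}{4}y(1-y)+\tfrac{\sigma}{2}(\alpha-\vartheta y).
\end{equation}
For real $\sigma$ the exponential factor lies between two positive constants.

We take (\ref{eq:girsanov}) as the definition of $K_t^\sigma$ for complex $\sigma$. Expanding in powers of $V$ shows that $K_t^\sigma f$, as an element of $C[0,1]$, is entire in $\sigma$ and continuous in $(\alpha,\beta,\sigma,t)$. By analytic continuation the following remain true for complex $\sigma$: the semigroup property, $K_t^\sigma1=1$, the invariance of $e^{\sigma x}m(dx)$, and $\partial_tK_t^\sigma f=K_t^\sigma L_\sigma f$ for polynomials $f$. The norm $\|\cdot\|$ is the supremum norm on $[0,1]$.

\subsection{Variation Across Sites}

With probability $\delta\in[0,1)$ a site is \emph{invariable}. All species are then fixed for the same allele, which is $1$ with probability $\pi$. Otherwise the site has a \emph{class} $\omega=(\rho,s)$ that applies on every branch. The class is drawn from a probability measure $\mu$ with compact support in $(0,\infty)\times\R$. Nothing else is assumed about $\mu$. It may be discrete or continuous, and $\rho$ and $s$ may be dependent. The marginal law of $s$ is the distribution of fitness effects.

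Multiplying all $\tau_u$ and $\theta_u$ by a constant, and dividing $\rho$ and $s$ by it, leaves (\ref{eq:scaled}) unchanged. We call this a \emph{change of time unit}, and we fix the unit by requiring $\int\rho\,d\mu=1$. The parameters of the model are
\[
\Theta=(S,\boldsymbol\tau,\boldsymbol\theta,\pi,\mu,\delta).
\]

\section{The Site Pattern Probability Distribution Under Selection}\label{sec:model}

Let $X_u$ be the frequency of allele $1$ at node $u$. Given the class $\omega$, the frequency $X_o$ has the stationary law of the root population, and frequencies then evolve down the tree, independently on the two branches below each node. We write $\E_\omega$ for the corresponding expectation. Let $\Lambda$ be the law of the leaf frequencies $(X_a)$ at a site that is not invariable, so that $\int F\,d\Lambda=\int\E_\omega[F]\,\mu(d\omega)$.

Suppose that $r$ genomes are sampled from each species. The \emph{site pattern} is the vector $(i_a)$ of counts of allele $1$, and its probability is
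\[
P_r\bigl((i_a)\bigr)=\E\prod_a\binom{r}{i_a}X_a^{i_a}(1-X_a)^{r-i_a},
\]
where the expectation is over all sites, invariable or not. The array $P_r$ is also called the joint frequency spectrum. Knowing $P_r$ is the same as knowing $\E F$ for all polynomials $F$ of degree at most $r$ in each leaf frequency. Let $P_r^{\mathrm{snp}}$ be $P_r$ conditioned on both alleles being present in the sample.

When $s=0$ at all sites, the duality between the diffusion and the coalescent shows that $P_r$ is the site pattern distribution of the multispecies coalescent. For $r=1$, equal population sizes, a clock, and discrete gamma rates, this is the two-state model of \cite{ck15}.

\begin{lem}\label{lem:law}
The sequence $(P_r)_{r\ge1}$ determines $\Lambda$ and $\delta$. The sequence $(P_r^{\mathrm{snp}})_{r\ge1}$ determines $\Lambda$.
\end{lem}

\begin{proof}
A measure on $[0,1]^n$ is determined by its moments. The law $\Lambda$ has a density (see Lemma \ref{lem:kernel}), while invariable sites contribute atoms at two corners. This proves the first claim. For the second, fix taxa $a\ne b$ and a polynomial $F$. The polynomial $Fx_a(1-x_b)$ vanishes at both corners, so for large $r$ its expectation is a linear combination of probabilities of polymorphic patterns only. Hence the $P_r^{\mathrm{snp}}$ determine $\E[FX_a(1-X_b)]/\E[X_a(1-X_b)]$. This gives the measure $x_a(1-x_b)\Lambda(dx)$ up to a constant, and so gives $\Lambda$.
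\end{proof}

\subsection{A few remarks about symmetry}\label{sec:sym}

Neither selection nor unequal population sizes causes any difficulty alone. Assume the clock. If all sites are neutral, the rooted tree is identifiable with $r=1$ whatever the population sizes are \cite{alr19}. If instead all population sizes equal $\theta$, and $\nu_\omega$ is the stationary law for class $\omega$, then reversibility gives
\[
\E_\omega[X_aX_b]=\int x\,\bigl(K^{\theta s}_{\tau(a,b)/\theta}\,x\bigr)\,\nu_\omega(dx).
\]
By the spectral theorem this is a strictly decreasing function of $\tau(a,b)$. The same is true after averaging over $\mu$, so $P_1$ again determines all rooted triples. When selection and unequal sizes occur together, two sister species are no longer exchangeable. We will see that there may then be no phylogenetic invariants at all.

\section{Kernels, Messages, Flattenings and Identifiability Background}\label{sec:tools}

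A feature of $\Theta$ is \emph{identifiable} from a collection of distributions if any two parameter values that give the same distributions agree in that feature. We use this strict notion, and do not discard a set of measure zero.

Let $p_0,p_1,\dots$ be the orthonormal polynomials for $m$, with positive leading coefficients. They are shifted Jacobi polynomials and satisfy
\[
xp_j=\kappa_{j+1}p_{j+1}+\zeta_jp_j+\kappa_jp_{j-1},
\]
where $0<\kappa_j<1$ and $\kappa_j=\frac14+O(j^{-2})$, locally uniformly in $(\alpha,\beta)$ \cite{szego}. It follows that $|p_j|\le C^j$ on each compact subset of $\C$, and that $4^j\kappa_1\cdots\kappa_j$ lies between two positive constants. Put
\[
\gamma_j=\kappa_1\cdots\kappa_j/j!\,.
\]
The next two lemmas are proved in Section \ref{sec:branch}. The first says that the image of $p_j$ under a branch behaves like $\sigma^j\gamma_j$ for large $j$.

\begin{lem}\label{lem:meter}
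Let $t>0$.
\begin{enumerate}
\item For each $R>0$ there is a constant $C$ such that $\|K_t^\sigma p_j\|\le CR^j\gamma_j$ for all $j$ and all $|\sigma|\le R$. The constant is locally uniform in $(\alpha,\beta,t)$.
\item For $\sigma\neq0$, the functions $q_j^\sigma=K_t^\sigma p_j/(\sigma^j\gamma_j)$ converge in $C[0,1]$ to a function $h^\sigma$ that is not identically zero. The convergence is uniform for $\sigma$ in compact subsets of $\C\setminus\{0\}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:kernel}
For $t>0$ and $\sigma\in\C$ we have $K_t^\sigma f(x)=\int k(x,y)f(y)\,m(dy)$, where the kernel $k$ has the following properties.
\begin{enumerate}
\item It is jointly continuous in $(x,y)\in[0,1]^2$ and the parameters, and entire in $\sigma$. It extends to an entire function of either one of $x,y$, with bounds that are uniform in the other and locally uniform in the parameters.
\item If $\sigma$ is real, then $k>0$ on $[0,1]^2$.
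\item If $\nu$ is a nonzero complex measure on $[0,1]$, then neither $\int k(x,\cdot)\,\nu(dx)$ nor $\int k(\cdot,y)\,\nu(dy)$ is identically zero.
\end{enumerate}
\end{lem}

The function $h^\sigma$ for time $t$ is the image under $K_{t/2}^\sigma$ of the one for time $t/2$, so it is entire in $x$.

For a fixed class, write $K_u,k_u,m_u$ for the objects that belong to the population above $u$. A \emph{weight} is a product $W=\prod_uW_u(x_u)$ over the nodes of $S$, in which each $W_u$ is entire and not identically zero. Put
\begin{equation}\label{eq:field}
\langle W\rangle_\omega=\int W\,e^{\theta_osx_o}\prod_{u\neq o}k_u(x_{u^-},x_u)\prod_um_u(dx_u).
\end{equation}
This makes sense for complex $s$. For real $s$ we have $\E_\omega[W]=\langle W\rangle_\omega/\langle1\rangle_\omega$. When discussing (\ref{eq:field}) we count the factor $e^{\theta_osx_o}$ as part of $W_o$.

\begin{defn}
Let $w$ be a node and $\mathcal C$ a connected component of $S\setminus\{w\}$. The \textbf{message} from $\mathcal C$ to $w$ is the function of $x_w$ obtained by multiplying all factors of (\ref{eq:field}) that involve a node of $\mathcal C$, and integrating over the variables of $\mathcal C$.
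\end{defn}

Thus $\langle W\rangle_\omega$ is the integral against $m_w$ of $W_w$ times the messages to $w$.

\begin{lem}\label{lem:message}
Fix a weight $W$ and a class, with $s$ possibly complex.
\begin{enumerate}
\item Every message is entire and not identically zero.
\item Let $a$ be a leaf in $\mathcal C$, and let $Tf$ be the message from $\mathcal C$ to $w$ when $W$ is multiplied by $f(x_a)$. Then $\{Tf: f\text{ a polynomial}\}$ is dense in $C[0,1]$.
\item For each leaf $a$ there is a polynomial $f$ with $\langle f(x_a)W\rangle_\omega\neq0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u$ be the neighbor of $w$ in $\mathcal C$. The message is the integral of the kernel of the edge $uw$ against $G\,m_u$, where $G$ is $W_u$ times the messages to $u$ from its other sides. By induction $G$ is entire and nonzero. Part (1) follows from Lemma \ref{lem:kernel}.

For (2), let $\nu_0$ be a nonzero measure that annihilates every $Tf$, and let $w=u_0,u_1,\dots,u_p=a$ be the path to $a$. Define $\nu_i$ by integrating the kernel of the edge $u_{i-1}u_i$ against $\nu_{i-1}$, and multiplying the result by $W_{u_i}$, by the message to $u_i$ from off the path (if any), and by $m_{u_i}$. By (1) and Lemma \ref{lem:kernel}(3), each $\nu_i$ is nonzero. But $\int f\,d\nu_p=\int Tf\,d\nu_0=0$ for all polynomials $f$, a contradiction.

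For (3), take $w=a^-$. Then $\langle f(x_a)W\rangle_\omega$ is the integral of $Tf$ against a measure that is nonzero by (1), and (2) applies.
\end{proof}

\begin{defn}
Let $a\ne b$ be taxa, $\omega$ a real class, and $W$ a real weight with $W_a=W_b=1$. The \textbf{weighted flattening} of order $N$ is the matrix
\[
\Flat^N_{a|b}(W)=\bigl(\E_\omega[X_a^iX_b^j\,W]\bigr)_{0\le i,j<N}.
\]
For an interior node $u$ of the path from $a$ to $b$, let $G_u$ be $W_u$ times the message to $u$ from off the path (if any). We call $W$ \textbf{positive along the path} if every $G_u$ is strictly positive on $[0,1]$.
\end{defn}

For a single class, $W=1$ and $N=r+1$, this matrix is the two-taxon marginal of $P_r$ after a fixed change of basis.

We will also use the Karlin--McGregor formula \cite{km59}. Let $Y^1,\dots,Y^N$ be independent copies of a Feller diffusion on an interval, with transition operator $K_t$, started at $x_1<\dots<x_N$. Then
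\begin{equation}\label{eq:km}
\det\bigl(K_tf_i(x_l)\bigr)=\E\Bigl[\det\bigl(f_i(Y^l_t)\bigr);\ \text{no two paths meet in }[0,t]\Bigr].
\end{equation}

\section{Main Results}\label{sec:main}

We prove the main theorem from two propositions. The first shows that the determinant of a flattening measures drift and mutation, and is insensitive to selection.

\begin{prop}\label{prop:det}
Fix a real class $\omega=(\rho,s)$, taxa $a\neq b$, and a real weight $W$ with $W_a=W_b=1$. Put
\[
\mathcal E_N(a,b)=\exp\Bigl\{-\binom N3\,\ell(a,b)-\binom N2\bigl(\rho\,\tau(a,b)+\log16\bigr)\Bigr\}.
\]
There is a constant $C$ such that $|\det\Flat^N_{a|b}(W)|\le C^N\mathcal E_N(a,b)$ for all $N$. If $W$ is positive along the path from $a$ to $b$, then also $\det\Flat^N_{a|b}(W)\ge C^{-N}\mathcal E_N(a,b)$.
\end{prop}

\begin{proof}
Let $v$ be the most recent common ancestor of $a$ and $b$. Integrating out the nodes that are off the path gives
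\[
\E_\omega[f(X_a)g(X_b)W]=\frac1{\langle1\rangle_\omega}\int(T_af)(T_bg)\,G_v\,dm_v .
\]
Here $T_a$ is the composition of the operators $K_u$ on the path from $v$ to $a$, alternating with multiplications by the functions $G_u$, and $T_b$ is defined in the same way.

For functions $f_0,\dots,f_{N-1}$, write $[f]$ for $\det(f_i(x_l))$, regarded as a function on the set $x_1<\dots<x_N$. For $f_i=x^i$ this is the Vandermonde determinant $\Delta>0$. Apply (\ref{eq:km}) to these monomials and the neutral diffusion on the branch above $u$. Since $K_t^0x^i$ is $e^{-\lambda_it}x^i$ plus lower terms,
\[
\E_x[\Delta(Y_t);\text{ no meeting}]=\epsilon_u\,\Delta(x),\qquad
\epsilon_u=\exp\Bigl(-t\sum_{i<N}\lambda_i\Bigr)=\exp\Bigl\{-\binom N3\ell_u-\binom N2\rho\tau_u\Bigr\}.
\]
By Girsanov's theorem, the law of $N$ paths with selection has a density between $C^{-N}$ and $C^N$ with respect to the neutral law. Paths that do not meet keep their order. So (\ref{eq:km}) gives, for every $A>0$,
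\[
|[f]|\le A\Delta\ \Longrightarrow\ |[K_uf]|\le C^N\epsilon_uA\Delta,\qquad\qquad
[f]\ge A\Delta\ \Longrightarrow\ [K_uf]\ge C^{-N}\epsilon_uA\Delta .
\]
Multiplying every $f_i$ by $G_u$ multiplies $[f]$ by $\prod_lG_u(x_l)$. This factor is at most $C^N$ in absolute value, and it is at least $C^{-N}$ if $G_u$ is strictly positive.

Starting from the monomials, we obtain bounds for $[T_ax^i]$ and $[T_bx^j]$. By Andr\'eief's identity,
\[
\det\Flat^N_{a|b}(W)=\langle1\rangle_\omega^{-N}\int_{x_1<\dots<x_N}[T_ax^i]\,[T_bx^j]\prod_lG_v(x_l)\,m_v(dx_l).
\]
It remains to evaluate the Hankel determinant of $m_v$:
\[
\int_{x_1<\dots<x_N}\Delta^2\prod_lm_v(dx_l)=\prod_{j<N}(\kappa_1\cdots\kappa_j)^2=16^{-\binom N2}e^{O(N)}.\qedhere
\]
\end{proof}

Determinants do not behave well under mixing, so Proposition \ref{prop:det} cannot be applied to the data directly. The second proposition removes the mixture at the cost of two taxa. Primes refer to a second parameter value $\Theta'$, and in a primed expectation the parents $c^-$ and $e^-$ are taken in $S'$.

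\begin{prop}\label{prop:isolate}
Let $n\ge3$ and $\Lambda=\Lambda'$. Change the two time units so that the smallest rate in the support of $\mu$, and also in that of $\mu'$, is $1$. Then $\pi=\pi'$, and $\theta_a=\theta'_a$ for every taxon $a$. Moreover, for any taxa $c\ne e$ there are a class $\omega=(1,s_*)$ and a constant $C_0>0$ such that
\begin{equation}\label{eq:isolate}
\E_\omega\bigl[F\,g(X_{e^-})\,h(X_{c^-})\bigr]=C_0\,\E'_\omega\bigl[F\,g'(X_{e^-})\,h'(X_{c^-})\bigr]
\end{equation}
for all polynomials $F$ in the frequencies of the other taxa. Here $g=k_e(\cdot,1)>0$. The function $h$ is the function $h^{\theta_cs_*}$ of Lemma \ref{lem:meter} for the branch above $c$, or $h=1$ if $s_*=0$. The functions $g'$ and $h'$ are defined in the same way from $\Theta'$.

If $\rho\equiv1$ in both models, the same holds with the taxon $e$ omitted and $g=g'=1$.
\end{prop}

\begin{proof}
On the branch above a leaf $a$, the $j$th moment $M_j(\rho)$ of $m_a$ lies between constant multiples of $j^{-\theta_a\rho(1-\pi)}$, uniformly on the support of $\mu$. We have
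\begin{equation}\label{eq:moment}
K_ax^j=M_j(\rho)\int k_a(\cdot,y)\,\mathrm{Beta}(\alpha+j,\beta)(dy).
\end{equation}
By Lemma \ref{lem:kernel}, the integral converges to $k_a(\cdot,1)>0$, uniformly on $[0,1]$ and on the support of $\mu$. Hence $-\log\int x_a^j\,d\Lambda/\log j$ tends to $\theta_a(1-\pi)$. The same argument with $1-x_a$ gives $\theta_a\pi$. This proves the first claim.

\emph{Isolating a rate.} Apply (\ref{eq:moment}) to the taxon $e$. Along a subsequence, the probability measures proportional to $M_j(\rho)\mu(d\omega)$ and to $M_j(\rho)\mu'(d\omega)$ converge weakly. Their limits are supported on $\rho=1$. Passing to the limit in $\int Fx_e^j\,d\Lambda/\int x_e^j\,d\Lambda$ gives nonzero, positive, compactly supported measures $\eta$ and $\eta'$ on $\R$ such that
\begin{equation}\label{eq:onerate}
\int\E_{1,s}\bigl[F\,k_e(X_{e^-},1)\bigr]\,\eta(ds)=\int\E'_{1,s}\bigl[F\,k'_e(X_{e^-},1)\bigr]\,\eta'(ds)
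\end{equation}
for all polynomials $F$ not involving $x_e$. If $\rho\equiv1$ in both models, this step is not needed.

\emph{Isolating a selection coefficient.} Let $\bar s$ be the largest value of $|s|$ on the support of $\eta+\eta'$. If $\bar s=0$ we are done. Otherwise, compare the integrals of $s^{2j}$ against $\eta+\eta'$ over $s>0$ and over $s<0$. One of them is at least as large as the other for infinitely many $j$. Restrict to these $j$, let $s_*=\pm\bar s$ have the corresponding sign, and put
\[
z=s/s_*,\qquad A_j=\int_{z>0}z^{2j}\,d(\eta+\eta').
\]
Then $A_j\ge\frac12\int z^{2j}\,d(\eta+\eta')$, and so $A_j^{1/j}\to1$. Along a further subsequence, $A_j^{-1}z^{2j}\eta$ and $A_j^{-1}z^{2j}\eta'$ converge weakly to measures on $\{z=\pm1\}$. Their masses $w$ and $w'$ at $z=1$ satisfy $w+w'=1$.

At rate $1$, the branch above $c$ has the same $\alpha$, $\beta$ and $\theta_c$ in both models. It therefore has the same $p_j$ and $\gamma_j$. With $\sigma_*=\theta_cs_*$, multiply $F$ in (\ref{eq:onerate}) by
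\[
\frac1{A_j}\Bigl(\frac{p_{2j}(x_c)}{\sigma_*^{2j}\gamma_{2j}}+\frac{p_{2j+1}(x_c)}{\sigma_*^{2j+1}\gamma_{2j+1}}\Bigr).
\]
By Lemma \ref{lem:meter}(1), the classes with $|z|\le\frac12$ contribute $O(4^{-j}/A_j)$, which tends to $0$. For the other classes, $K_c$ maps this polynomial to $A_j^{-1}z^{2j}(q^\sigma_{2j}+zq^\sigma_{2j+1})$, where $\sigma=\theta_cs$. The last factor converges uniformly to $(1+z)h^\sigma$, which vanishes at $z=-1$. In the limit,
\[
w\,\E_\omega[F\,g\,h]=w'\,\E'_\omega[F\,g'h'].
\]
By Lemma \ref{lem:message}(3), neither expectation vanishes for all $F$. Since $w+w'=1$, both $w$ and $w'$ are positive.
\end{proof}

\begin{thm}\label{thm:main}
Let $\Theta$ and $\Theta'$ be any two parameter values of the model of Section \ref{sec:back} on the same $n$ taxa. Suppose that they give the same distribution $P_r^{\mathrm{snp}}$ for every $r$.
\begin{enumerate}
\item If $n\ge5$, then $S$ and $S'$ have the same unrooted topology. If $\rho\equiv1$ in both models, this also holds for $n=4$.
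\item If $n\ge6$, then $\ell(a,b)=\ell'(a,b)$ for all pairs of taxa, and the ratio $\tau(a,b)/\tau'(a,b)$ is the same for all pairs.
\item If $n\ge6$ and both trees satisfy the molecular clock, then $S=S'$ as rooted trees, and $\boldsymbol\tau=\boldsymbol\tau'$, $\boldsymbol\theta=\boldsymbol\theta'$, $\pi=\pi'$ and $\mu=\mu'$. If the unconditional distributions $P_r$ agree, then also $\delta=\delta'$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:law} we have $\Lambda=\Lambda'$, and the claim about $\delta$ holds. Use the time units of Proposition \ref{prop:isolate} until the end of the proof. Put $D(a,b)=(\ell(a,b),\tau(a,b))$, and order $\R^2$ lexicographically.

\medskip
\noindent\textbf{Step 1: If $S$ displays the quartet $ab|cd$, then $D'(a,b)\le D(a,b)$.}
Let $e$ be a fifth taxon, which is not needed if $\rho\equiv1$, and apply Proposition \ref{prop:isolate} to $c$ and $e$. The factor $h$ may change sign, and we use the taxon $d$ to correct this.

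Let $y$ be the node of $S$ at which the paths between $a$, $c$ and $d$ meet. It is not on the path from $a$ to $b$. For the weight $W=g(x_{e^-})h(x_{c^-})$, let $H$ be $W_y$ times the message to $y$ from the side of $c$. Then $H$ is real and not identically zero, and it accounts for the factor $h$. By Lemma \ref{lem:message}(2), there is a real polynomial $\varphi(x_d)$ for which the message $T\varphi$ to $y$ from the side of $d$ is as close to $H$ as we wish.

The message that leaves $y$ in the direction of $a$ is the integral of a strictly positive continuous kernel against $H\,(T\varphi)\,m_y$. With $H^2m_y$ in place of this measure it would be strictly positive on $[0,1]$, so it is strictly positive for a suitable $\varphi$. All other factors in (\ref{eq:field}) are positive. Hence the weight $\varphi gh$ is positive along the path from $a$ to $b$.

Taking $F=x_a^ix_b^j\varphi(x_d)$ in (\ref{eq:isolate}) shows that the weighted flattenings of the two models agree up to the factor $C_0$. Apply the lower bound of Proposition \ref{prop:det} to $\Theta$ and the upper bound to $\Theta'$. This gives
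\[
\binom N3\ell'(a,b)+\binom N2\tau'(a,b)\le\binom N3\ell(a,b)+\binom N2\tau(a,b)+O(N).
\]
Letting $N\to\infty$ proves the claim.

\medskip
\noindent\textbf{Step 2: The unrooted topology.}
If the unrooted topologies differ, there are four taxa such that $S$ displays $ab|cd$ and $S'$ displays $ac|bd$. Step 1 holds with the two models in either order. Together with the four-point condition it gives
\begin{align*}
D(a,b)+D(c,d)&<D(a,c)+D(b,d)\le D'(a,c)+D'(b,d)\\
&<D'(a,b)+D'(c,d)\le D(a,b)+D(c,d).
\end{align*}
This contradiction proves (1).

\medskip
\noindent\textbf{Step 3: The distances.}
The unrooted topologies now agree. By Step 1, $D(a,b)=D'(a,b)$ whenever some subtree attached to the path from $a$ to $b$ has at least two taxa. If there is no such subtree, the other taxa $c_1,\dots,c_{n-2}$ are attached to the path one at a time, in this order from $a$. For $n\ge6$ the taxa $c_2$ and $c_{n-3}$ are distinct, and in both models
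\[
D(a,b)=D(a,c_{n-3})+D(c_2,b)-D(c_2,c_{n-3}).
\]
The three pairs on the right are of the first kind. So $D=D'$, which proves (2).

Assume the clock from now on. Then $\tau(a,b)$ is twice the age of the most recent common ancestor of $a$ and $b$. Hence $S=S'$ as rooted trees, and $\boldsymbol\tau=\boldsymbol\tau'$.

\medskip
\noindent\textbf{Step 4: The population sizes.}
The sizes agree at the leaves by Proposition \ref{prop:isolate}. Let $u$ be an internal node, and suppose that they agree at all nodes strictly below $u$. Choose taxa $a$ and $c$ below different children of $u$, and any third taxon $e$. In (\ref{eq:isolate}) we now have $g=g'$ and $h=h'$, and all kernels below $u$ agree. Taking $F=f(x_a)$ gives
\[
\int(Tf)\,H\,G\,dm_u=C\int(Tf)\,H\,G'\,dm'_u
\]
for some $C>0$. Here $Tf$ is the message to $u$ from the side of $a$. The function $H$ is the message from the side of $c$, times those factors of $gh$ that sit at $u$. Both are the same in the two models. The functions $G$ and $G'$ are the messages from above, or the exponential factors in (\ref{eq:field}) if $u=o$. They are continuous and strictly positive.

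By Lemma \ref{lem:message}(2), $HG\,m_u=C\,HG'\,m'_u$. Since $H$ has finitely many zeros in $[0,1]$, the ratio of the densities of $m_u$ and $m'_u$ lies between two positive constants. Two Beta laws with this property are equal, so $\theta_u=\theta'_u$. By induction, $\boldsymbol\theta=\boldsymbol\theta'$.

\medskip
\noindent\textbf{Step 5: Reduction of $\mu-\mu'$ to a single rate.}
The two models now share $\E_\omega$ for every $\omega$. Suppose that the signed measure $\eta=\mu-\mu'$ is nonzero, and let $\rho_0$ be the smallest rate in its support. Fix distinct taxa $a,c,e$, and write $\alpha(\rho)$ and $\beta(\rho)$ for the parameters of the branch above $e$.

Let $F$ be a monomial not involving $x_e$. The signed measure $\int\E_\omega[F;X_e\in dy]\,\eta(d\omega)$ is zero. Evaluating its density at $y=1-z$ gives, for $0<z<1$,
\[
\int z^{\beta(\rho)}G(\omega,z)\,\eta(d\omega)=0,\qquad
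G(\omega,z)=\frac{(1-z)^{\alpha(\rho)-1}}{\mathrm B(\alpha(\rho),\beta(\rho))}\,\E_\omega\bigl[F\,k_e(X_{e^-},1-z)\bigr],
\]
where $\mathrm B$ is the Beta function. By Lemma \ref{lem:kernel}(1), $G(\omega,z)=G(\omega,0)+O(z)$ as $z\to0$, uniformly on the support of $\eta$. Let $\nu$ be the image of $G(\omega,0)\eta(d\omega)$ under $\omega\mapsto\beta(\rho)$, and put $\beta_1=\beta(\rho_0)+1$. Then $\int z^\beta\,\nu(d\beta)=O(z^{\beta_1})$.

It follows that the entire function
\[
\zeta\longmapsto\int_{\beta<\beta_1}e^{\zeta(\beta_1-\beta)}\,\nu(d\beta)
\]
is bounded on the positive real axis. It is also bounded on the closed left half-plane and has exponential type. By the Phragm\'en--Lindel\"of principle it is bounded, hence constant. It tends to $0$ as $\zeta\to-\infty$, so it is zero. Thus $\nu$ vanishes on $\{\beta<\beta_1\}$.

Disintegrate $\eta$ into signed measures $\eta_\rho(ds)$ of total variation one, with respect to the $\rho$-marginal of $|\eta|$. This marginal gives positive mass to $\{\beta(\rho)<\beta_1\}$, and there are only countably many monomials. So there is a rate $\rho$ such that
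\[
\int\E_{\rho,s}\bigl[F\,k_e(X_{e^-},1)\bigr]\,\eta_\rho(ds)=0
\]
for all $F$. Fix this $\rho$, use $\sigma=\theta_cs$ as the variable, and write $\langle F\rangle^\sigma=\langle F\,k_e(x_{e^-},1)\rangle_{\rho,s}$. This is an entire function of $\sigma$. After absorbing the normalizing constant into $\eta_\rho$, we have a nonzero, compactly supported signed measure $\xi$ on $\R$ with
\begin{equation}\label{eq:xi}
\int\langle F\rangle^\sigma\,\xi(d\sigma)=0\qquad\text{for all polynomials $F$ not involving $x_e$}.
\end{equation}

\medskip
\noindent\textbf{Step 6: No such measure $\xi$ exists.}
Let $R$ be the largest value of $|\sigma|$ on the support of $\xi$. Taking $F=1$ shows that $R>0$. For a polynomial $f$ put
\[
\Phi^f_j(\sigma)=\langle f(x_a)\,q_j^\sigma(x_{c^-})\rangle^\sigma,\qquad
\Phi^f(\sigma)=\langle f(x_a)\,h^\sigma(x_{c^-})\rangle^\sigma .
\]
By Lemma \ref{lem:meter}, these functions are holomorphic on $\C\setminus\{0\}$, and $\Phi_j^f\to\Phi^f$ locally uniformly. By Lemma \ref{lem:kernel}(3), $k_e(\cdot,1)$ is never the zero function. So by Lemma \ref{lem:message}(3), for each complex $\sigma\ne0$ there is an $f$ with $\Phi^f(\sigma)\neq0$.

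Choose finitely many polynomials $f_i$ such that the functions $\Phi^i=\Phi^{f_i}$ have no common zero on the circle $|\sigma|=R$. On that circle, approximate $\overline{\Phi^i}/\sum_l|\Phi^l|^2$ by Laurent polynomials $A^i$, closely enough that $\sum_iA^i\Phi^i$ has no zero there. Dividing by this sum gives functions $\Psi^i$ with
\[
\sum_i\Psi^i\Phi^i=1,
\]
holomorphic near an annulus $R_1\le|\sigma|\le R_2$, where $0<R_1<R<R_2$. For a function $\Psi=\sum_{l\in\mathbb Z}\Psi_l\sigma^l$ holomorphic near this annulus, put
\[
|\Psi|_*=\sum_l|\Psi_l|\max(R_1^l,R_2^l).
\]
Choose $\varepsilon>0$ with $\varepsilon\sum_i|\Psi^i|_*\le\frac12$. By Cauchy's estimates there is a $j_0\ge0$ such that $|\Phi^i-\Phi^i_j|_*\le\varepsilon$ for all $i$ and all $j\ge j_0$.

Let $\xi_1$ be the restriction of $\xi$ to $|\sigma|\ge R_1$, and for $j\in\mathbb Z$ put
\[
M_j=\int\sigma^j\,d\xi_1,\qquad N^i_j=\int\sigma^j\Phi^i\,d\xi_1,\qquad\text{so that}\qquad M_j=\sum_i\sum_l\Psi^i_l\,N^i_{j+l}.
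\]
Take $F=f_i(x_a)p_j(x_c)/\gamma_j$ in (\ref{eq:xi}). By Lemma \ref{lem:meter}(1), the part of $\xi$ in $|\sigma|<R_1$ contributes $O(R_1^j)$. Hence, for $j\ge j_0$,
\begin{equation}\label{eq:small}
N^i_j=\int\sigma^j(\Phi^i-\Phi^i_j)\,d\xi_1+O(R_1^j).
\end{equation}
For $j<j_0$ we have $N^i_j=O(R_1^j)$ directly.

For an integer $J\ge0$ put $w_j=\max(R_1^j,R_1^JR_2^{j-J})$. Then $w_{j+l}\le w_j\max(R_1^l,R_2^l)$, and $\Omega=\sup_j|M_j|/w_j$ is finite. Expanding $\Phi^i-\Phi^i_j$ in (\ref{eq:small}) as a Laurent series gives $|N^i_j|\le(\varepsilon\Omega+C)w_j$ for all $j$, with $C$ independent of $J$. The formula for $M_j$ then gives $\Omega\le\frac12\Omega+C'$, with $C'$ independent of $J$. Letting $J\to\infty$, we obtain $|M_j|\le2C'R_1^j$.

So the Cauchy transform of $\xi_1$, which equals $\sum_{j\ge0}M_j\zeta^{-j-1}$ for large $\zeta$, extends holomorphically to $|\zeta|>R_1$. By the Stieltjes inversion formula, $\xi_1$ vanishes on $|\sigma|>R_1$. This contradicts the definition of $R$.

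Therefore $\mu=\mu'$. The original parameter values thus differ at most by a change of time unit. Both have mean rate $1$, so they are equal. This proves (3).
\end{proof}

Theorem \ref{thm:main} uses samples of all sizes. A finite size is enough once the parameters are bounded. For $A>2$, let $\mathcal K_A$ be the set of parameter values on $n$ taxa for which all $\tau_u$ and $\theta_u$, and also $\pi$, $1-\pi$ and $1-\delta$, lie in $[1/A,A]$, and $\mu$ is supported on $[1/A,A]\times[-A,A]$. With the weak topology on $\mu$ this is a compact metrizable space. Fix a metric on it.

\begin{cor}\label{cor:finite}
Let $n\ge5$. There is an $r=r(n,A)$ such that $P_r$ determines the unrooted topology on $\mathcal K_A$. If $n\ge6$, then for each $\varepsilon>0$ there is an $r$ such that any two clocklike parameter values in $\mathcal K_A$ with the same $P_r$ have the same rooted tree and are at distance less than $\varepsilon$.
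\end{cor}

\begin{proof}
The distribution $P_r$ depends continuously on the parameters, and $P_{r+1}$ determines $P_r$. So the pairs that have the same $P_r$ but violate the conclusion form a decreasing sequence of compact sets. Their intersection is empty by Theorem \ref{thm:main}. Hence one of them is empty.
\end{proof}

We now show that the sample size cannot be chosen independently of the parameters. In the next theorem a \emph{tree} includes its branch lengths and population sizes. Both trees may be taken to satisfy the clock.

\begin{thm}\label{thm:neg}
Let $n\ge3$, $\rho\equiv1$ and $\delta=0$, and fix $\pi$. Say that a tree $S'$ \emph{mimics} $(S,\mu)$ at sample size $r$ if $P_r(S',\mu')=P_r(S,\mu)$ for some distribution $\mu'$ with $\frac12\le d\mu'/d\mu\le\frac32$.
\begin{enumerate}
\item For almost every choice of the sizes $(\theta_a)$ at the leaves, and every $\mu$ with infinite compact support, there is a $T_0$ with the following property. If $S$ and $S'$ are any trees with these leaf sizes, and all their terminal branches have length at least $T_0$, then $S'$ mimics $(S,\mu)$ at sample size $1$.
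\item Let $r\ge1$ and $\pi\neq\frac12$. For almost every choice of $\theta_o$ and $(\theta_a)$, all but countably many $T>0$, and every $\mu$ with infinite compact support, there is an $\varepsilon>0$ with the following property. Let $S$ and $S'$ be any trees with these root and leaf sizes, with terminal branch lengths within $\varepsilon$ of $T$, and with $\tau_u<\varepsilon$ and $\ell_u<\varepsilon$ on all internal branches. Then $S'$ mimics $(S,\mu)$ at sample size $r$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\psi(s)$ and $\psi'(s)$ be the vectors of pattern probabilities on $S$ and $S'$ for a site with selection coefficient $s$. Suppose that on the support of $\mu$ both are uniformly close to a fixed real analytic map $\phi(s)$ whose coordinates are linearly independent functions on $\R$. The support has an accumulation point, so the matrix $\int\phi\phi^{\mathsf T}d\mu$ is invertible. Then so is $\Gamma=\int\psi'\psi'^{\mathsf T}d\mu$, with a bounded inverse. Define
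\[
\frac{d\mu'}{d\mu}(s)=1+\psi'(s)^{\mathsf T}\,\Gamma^{-1}\int(\psi-\psi')\,d\mu .
\]
This density is close to $1$, and $\int\psi'\,d\mu'=\int\psi\,d\mu$. Summing the coordinates shows that $\mu'$ has total mass $1$. It remains to find $\phi$ in each case.

For (1), let $\bar x_a(s)$ be the mean of the stationary law in species $a$. Let $\phi(s)$ be the product of the Bernoulli laws with these means. By Lemma \ref{lem:kernel}(2) and Doeblin's theorem, $K_ax$ converges to $\bar x_a(s)$ as $\tau_a\to\infty$, uniformly in the starting frequency and on the support of $\mu$. So $\psi$ and $\psi'$ converge to $\phi$, whatever the rest of the two trees is.

To prove independence, consider the determinant of the $2^n$ vectors $\phi(s_1),\dots,\phi(s_{2^n})$. It is real analytic in the $\theta_a$ and the $s_l$. Number the taxa $1,\dots,n$, take $\theta_a=2^a\epsilon$ and $s_l=l/\epsilon$, and let $\epsilon\to0$. The law $m_a$ tends to the Bernoulli law with mean $\pi$, so the odds $\bar x_a(s_l)/(1-\bar x_a(s_l))$ tend to $e^{2^al}\pi/(1-\pi)$. Up to positive row and column factors, the limiting matrix has entries $\exp(l\sum_{a\in I}2^a)$, indexed by $l$ and by subsets $I$ of the taxa. This is a nonsingular Vandermonde matrix. The determinant is therefore not identically zero, and the coordinates of $\phi$ are independent for almost every $(\theta_a)$.

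For (2), let $\phi(s)$ be the pattern distribution on the star tree with root size $\theta_o$ and $n$ branches of length $T$. Its coordinates are independent by Lemma \ref{lem:star} below. On an internal branch, the stochastic differential equation for the frequency gives $\E_\omega(X_u-X_{u^-})^2\le C(\ell_u+\tau_u^2)$, uniformly on the support of $\mu$. The operators on the terminal branches depend continuously on their parameters. Hence $\psi$ and $\psi'$ converge uniformly to $\phi$ as $\varepsilon\to0$.
\end{proof}

\begin{rem}
The same construction reaches every probability vector near $P_r(S,\mu)$. In these regimes each tree therefore produces an open subset of the probability simplex, and no nontrivial phylogenetic invariant exists. The proof uses the support of $\mu$ only to invert a Gram matrix. It applies equally when $\mu$ has $(r+1)^n$ atoms in general position.
\end{rem}

\section{Computations in the Jacobi Basis}\label{sec:jacobi}

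\subsection{A single branch}\label{sec:branch}

Integration by parts shows that the adjoint of $B$ in $L^2(m)$ is $-B-(\alpha-\vartheta x)$. Both $B$ and its adjoint raise degrees by at most one, so $B$ is tridiagonal in the basis $(p_j)$. Comparing leading coefficients gives
\begin{equation}\label{eq:tri}
Bp_j=-j\kappa_{j+1}p_{j+1}+\chi_jp_j+(j-1+\vartheta)\kappa_jp_{j-1},\qquad \chi_j=\tfrac12(\vartheta\zeta_j-\alpha).
\end{equation}
Since $0<\zeta_j<1$, we have $|\chi_j|\le\vartheta$.

\begin{proof}[Proof of Lemma \ref{lem:meter}]
Put $Q_j(t)=K_t^\sigma p_j/(R^j\gamma_j)$. From (\ref{eq:tri}) and $L_0p_j=-\lambda_jp_j$ we get
\begin{equation}\label{eq:system}
\partial_tQ_j=\lambda_j\Bigl(\frac\sigma RQ_{j-1}-Q_j\Bigr)+\sigma\chi_jQ_j-\sigma R\,\frac{j}{j+1}\,\kappa_{j+1}^2Q_{j+1}.
\end{equation}
The bounds on $p_j$ and $\gamma_j$ give an $A\ge1$ such that
\begin{equation}\label{eq:apriori}
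y_j(t):=\|Q_j(t)\|\le w_j:=A^{j+1}j!\qquad(0\le t\le1).
\end{equation}
We show that (\ref{eq:system}) and (\ref{eq:apriori}) alone imply that $y_j(t)$ is bounded in $j$ at every sufficiently small $t>0$.

Let $\Xi_t$ be the pure death process that jumps from $j$ to $j-1$ at rate $\lambda_j$. This is the process of lines of descent of \cite{tavare84}. Let $\mathsf D_t$ be its semigroup acting on sequences, and let $\mathsf S$ be the shift, $(\mathsf Sw)_j=w_{j+1}$. Since $|\sigma|\le R$, equation (\ref{eq:system}) gives a constant $C_1$ with
\[
y_j(t)\le e^{-\lambda_jt}w_j+\int_0^te^{-\lambda_j(t-t')}\bigl(\lambda_jy_{j-1}+C_1y_j+C_1y_{j+1}\bigr)(t')\,dt'.
\]
By induction on $j$, it follows that
\begin{equation}\label{eq:duhamel}
y(t)\le\mathsf D_tw+C_1\int_0^t\mathsf D_{t-t'}(1+\mathsf S)y(t')\,dt'.
\end{equation}
If a sequence $v$ is nondecreasing, then so is $\mathsf D_tv$, and $\mathsf D_tv\le v\le\mathsf Sv$. Also $\mathsf S\mathsf D_tv\le\mathsf D_t\mathsf Sv$, because the process $\Xi+1$ leaves state $j$ at the smaller rate $\lambda_{j-1}$. Substituting (\ref{eq:apriori}) into (\ref{eq:duhamel}) and iterating $I$ times therefore gives
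\[
y(t)\le\sum_{i<I}\frac{(2C_1t)^i}{i!}\,\mathsf D_t\mathsf S^iw+\frac{(2C_1t)^I}{I!}\,\mathsf S^Iw .
\]
If $2C_1At\le\frac12$, the last term tends to zero in each coordinate. Summing the binomial series gives
\[
y_j(t)\le\E_j\bigl[(2A)^{\Xi_t+1}\,\Xi_t!\bigr].
\]
For $i\ge2$, the event $\Xi_t\ge i$ requires the holding times in states $l\ge i$ to add up to more than $t$. We have $\sum_{l\ge i}1/\lambda_l\le1/(i-1)$, so the exponential Markov inequality gives, for every starting state,
\[
\mathbb P_j(\Xi_t\ge i)\le e^{-\lambda_it/2}\prod_{l\ge i}\Bigl(1-\frac{\lambda_i}{2\lambda_l}\Bigr)^{-1}\le\exp\Bigl\{-\lambda_i\Bigl(\frac t2-\frac1{i-1}\Bigr)\Bigr\}.
\]
This decays faster than $(2A)^ii!$ grows, so $y_j(t)$ is bounded in $j$. The semigroup property extends the bound to all later times. All constants are locally uniform in the parameters. This proves (1).

The functions $q_j^\sigma$ satisfy (\ref{eq:system}) with $R$ replaced by $\sigma$. Their time derivatives satisfy the same system, and a bound of the form (\ref{eq:apriori}) with a larger $A$. So both $q_j^\sigma$ and $\partial_tq_j^\sigma$ are bounded in $j$, locally uniformly in $\sigma\ne0$. Equation (\ref{eq:system}) now gives $\|q_j^\sigma-q_{j-1}^\sigma\|\le C/\lambda_j$. This is summable, so the limit $h^\sigma$ exists.

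Finally, by Rodrigues' formula, $\int p_jf\,dm=\gamma_j\,\E f^{(j)}(Z_j)$ for smooth $f$, where $Z_j$ has the $\mathrm{Beta}(\alpha+j,\beta+j)$ law. The constant is checked by taking $f=x^j$. Since $e^{\sigma x}m(dx)$ is invariant,
\[
\int q_j^\sigma\,e^{\sigma x}\,dm=\frac1{\sigma^j\gamma_j}\int p_j\,e^{\sigma x}\,dm=\E e^{\sigma Z_j}\longrightarrow e^{\sigma/2}.
\]
Hence $h^\sigma$ is not identically zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Put $k(x,y)=\sum_j(K_t^\sigma p_j)(x)\,p_j(y)$. By Lemma \ref{lem:meter}(1), the terms are $O(C^j/j!)$, uniformly for $x\in[0,1]$ and locally uniformly in $y\in\C$ and the parameters. The kernel represents $K_t^\sigma$ on polynomials, and hence on $C[0,1]$. The neutral diffusion is reversible, so (\ref{eq:girsanov}) shows that $k(x,y)e^{-\sigma y}$ is symmetric in $x$ and $y$. This proves (1). Part (2) follows from (\ref{eq:girsanov}), the lower bound $d_0(t)m$ for the neutral transition law, and continuity.

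On $L^2(m)$, the semigroup $K_t^\sigma$ is conjugate to the one generated by $L_0-V$. This is a bounded perturbation of a nonpositive self-adjoint operator, so $K_t^\sigma f$ is analytic in $t>0$ \cite{kato}. If $K_t^\sigma f=0$, then this holds at all later times, hence at all positive times, and $f=0$.

Now suppose that $\int k(x,\cdot)\,\nu(dx)=0$. For $0<t'<t$, let $f_{t'}$ be the same integral with the kernel for time $t'$. The semigroup property and the symmetry of the kernel give $K^\sigma_{t-t'}(e^{-\sigma x}f_{t'})=0$, so $f_{t'}=0$. Thus $\int K_{t'}^\sigma f\,d\nu=0$ for every continuous $f$. Letting $t'\to0$ gives $\nu=0$. The other half of (3) follows by symmetry.
\end{proof}

\subsection{The star tree}

\begin{lem}\label{lem:star}
Let $\rho=1$ and $\pi\ne\frac12$, and consider the star tree with root size $\theta_o$ and $n$ branches of length $T$ and sizes $\theta_a$. For almost every choice of the sizes and all but countably many $T$, the functions $s\mapsto\E_s\prod_aX_a^{i_a}$, for $\mathbf i\in\mathcal J=\{0,\dots,r\}^n$, are linearly independent.
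\end{lem}

\begin{proof}
For real $\sigma$, the operator $L_\sigma$ is conjugate to the self-adjoint operator $L_0-V$. The gaps $\lambda_{j+1}-\lambda_j$ are at least $\vartheta$. So for $s$ in some interval around $0$, all eigenvalues $-\lambda_{a,j}(s)$ in each species $a$ are simple, and they and their eigenfunctions $\psi_{a,j}^s$ are analytic in $s$ \cite{kato}. Normalize so that $\psi^s_{a,0}=1$ and so that $\psi_{a,j}^0$ is the monic orthogonal polynomial of degree $j$. Expanding each $x^{i_a}$ in eigenfunctions gives
\[
\E_s\prod_aX_a^{i_a}=\sum_{\mathbf j\in\mathbb N^n}e^{-TE_{\mathbf j}(s)}c_{\mathbf j}(s)\,U_{\mathbf i\mathbf j}(s),\qquad
E_{\mathbf j}=\sum_a\frac{\lambda_{a,j_a}}{\theta_a},\qquad
c_{\mathbf j}=\int\prod_a\psi^s_{a,j_a}\,d\nu_o^s .
\]
Here $\nu_o^s$ is the law of $X_o$, and $U_{\mathbf i\mathbf j}$ is a product of expansion coefficients. The matrix $U(0)$, restricted to $\mathcal J\times\mathcal J$, is triangular with unit diagonal. The kernel is bounded at every time $t'>0$, so an eigenfunction with eigenvalue $-\lambda$ has supremum norm at most $C_{t'}e^{\lambda t'}$ times its $L^2$ norm. The series therefore converges absolutely for $T>0$.

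We claim that for almost all sizes:
\begin{enumerate}
\item[(a)] $E_{\mathbf j}-E_{\mathbf j'}$ is not constant in $s$ when $\mathbf j\ne\mathbf j'$;
\item[(b)] no $c_{\mathbf j}$ is identically zero.
\end{enumerate}

For (a), first-order perturbation theory gives $\partial_sE_{\mathbf j}(0)=-\sum_a\chi_{j_a}(\theta_a)$. The formula for the Jacobi coefficients $\zeta_j$ \cite{szego} gives $\chi_0=0$ and
\[
\chi_j(\theta)=(1-2\pi)\,\frac{\theta\,j\,(j+\theta-1)}{(2j+\theta)(2j+\theta-2)}\qquad(j\ge1).
\]
For $j>j'$, the rational function $\chi_j-\chi_{j'}$ has a pole at $\theta=-2j$. So $\partial_s(E_{\mathbf j}-E_{\mathbf j'})(0)$ is a nonzero rational function of the sizes.

For (b), note that $c_{\mathbf 0}=1$. Suppose next that $\sum_aj_a\ge2$. Then $c_{\mathbf j}(0)$ is a rational function of $\theta_o$, whose limit as $\theta_o\to0$ is
\[
(1-\pi)\prod_a\psi^0_{a,j_a}(0)+\pi\prod_a\psi^0_{a,j_a}(1).
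\]
By the endpoint values of the Jacobi polynomials, the ratio of the second term to the first has absolute value
\[
\frac{\pi}{1-\pi}\prod_a\prod_{l=0}^{j_a-1}\frac{\theta_a(1-\pi)+l}{\theta_a\pi+l}.
\]
One factor with $l=0$ cancels $\pi/(1-\pi)$. At least one other factor remains, and the remaining factors are either all greater than $1$ or all less than $1$. So the limit is nonzero, and $c_{\mathbf j}(0)\ne0$ for all but finitely many $\theta_o$.

In the remaining case, $c_{\mathbf j}(s)=\int\psi^s_{a,1}\,d(\nu_o^s-\nu_a^s)$, where $\nu_a^s$ is the stationary law in species $a$. We have $\psi^0_{a,1}=x-\pi$. The derivative $\dot\psi$ of $\psi^s_{a,1}$ at $s=0$ solves $(L_0+\lambda_1)\dot\psi=\theta_a(\chi_1-B)(x-\pi)$. It is therefore a quadratic with leading coefficient $-\theta_a/(2+\theta_a)$. The variance of $m_u$ is $\pi(1-\pi)/(1+\theta_u)$, and so
\[
\partial_sc_{\mathbf j}(0)=\pi(1-\pi)\Bigl(\frac1{1+\theta_a}-\frac1{1+\theta_o}\Bigr)\Bigl(1+\frac{\theta_a}{2+\theta_a}\Bigr).
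\]
This is nonzero when $\theta_a\neq\theta_o$, which proves the claim.

Now take one value $s_{\mathbf l}$ for each $\mathbf l\in\mathcal J$. By multilinearity,
\[
\det\Bigl(\E_{s_{\mathbf l}}\prod_aX_a^{i_a}\Bigr)_{\mathbf i,\mathbf l}
=\sum_{\mathbf j:\mathcal J\to\mathbb N^n}\exp\Bigl(-T\sum_{\mathbf l}E_{\mathbf j(\mathbf l)}(s_{\mathbf l})\Bigr)\prod_{\mathbf l}c_{\mathbf j(\mathbf l)}(s_{\mathbf l})\;\det\bigl(U_{\mathbf i,\mathbf j(\mathbf l)}(s_{\mathbf l})\bigr)_{\mathbf i,\mathbf l}.
\]
Consider the term with $\mathbf j(\mathbf l)=\mathbf l$ for all $\mathbf l$. For almost every $(s_{\mathbf l})$ near the origin, its coefficient is nonzero by (b) and the form of $U(0)$, and its exponent differs from all the others by (a). Fix such a point. The right side is then an absolutely convergent Dirichlet series in $T$, with exponents tending to infinity and with a nonzero coefficient. It is analytic and not identically zero, so it vanishes for at most countably many $T$.
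\end{proof}

\section{Species Tree Inference}

Corollary \ref{cor:finite} yields a consistent estimator. Suppose that $n\ge5$, that the true parameters lie in $\mathcal K_A$, and that $r\ge r(n,A)$ genomes are sampled from each species. The distributions $P_r$ that belong to different unrooted topologies form disjoint compact sets. Choosing the set that is nearest to the observed pattern frequencies therefore returns the true topology with probability tending to one as the number of independent sites grows.

There is also an explicit method when all sites have the same class and $\delta=0$. An example is a genome-wide preference for G or C over A or T. With strand-symmetric mutation, these two groups of nucleotides behave as two alleles. Proposition \ref{prop:det} with $W=1$ gives, for fixed parameters,
\[
-\log\det\bigl(\E X_a^iX_b^j\bigr)_{0\le i,j\le r}-\binom{r+1}2\log16=\binom{r+1}3\,\ell(a,b)+\binom{r+1}2\,\tau(a,b)+O(r).
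\]
The left side is a function of the two-taxon marginal of $P_r$. The right side is a tree metric whose branch lengths grow like $r^3$, plus an error of order $r$. Neighbor joining recovers a tree whenever all errors are less than half of its shortest branch \cite{atteson}. Applied to these distances, it is therefore consistent for all sufficiently large $r$. This needs no clock and no estimate of $s$. The proof of Proposition \ref{prop:det} also allows $s$ to differ from branch to branch.

These are statements about consistency, and we make no claim about efficiency. The determinants are extremely small for large $r$, and estimating them would take a very large number of sites. For practice, the clearer lesson is that of Theorem \ref{thm:neg}. In the situations it describes, adding sites cannot resolve the tree. By Theorem \ref{thm:main}, adding individuals eventually can.

\section{Conclusions}

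For biallelic sites under genic selection, with population sizes constant on branches and a compactly supported distribution of site classes, we have shown that the species tree is determined by the frequency spectra of large samples. On six or more taxa with a clock, so are the speciation times, the population sizes, and the distribution of fitness effects. One genome per species is enough for a clocklike tree when sites are neutral or when population sizes are equal. When neither holds, no fixed number of genomes is enough for all parameter values.

Several questions remain. We have no explicit bound for the sample size in Corollary \ref{cor:finite}, and we do not know whether the numbers of taxa in Theorem \ref{thm:main} can be lowered. The Karlin--McGregor formula is special to one dimension, so four alleles with general fitnesses will need a different determinant estimate. Dominance, unbounded distributions of fitness effects, and population sizes that vary along the genome are also outside our results.

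\end{document}
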